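# Approximate Range Searching in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Chazelle, Liu and Magen showed that a fuzzy boundary of constant width removes the curse of dimensionality from Euclidean halfspace range searching. We construct a uniformly convex Banach space $X$ in which, for a small constant width, it does not.

Under the randomized Strong Exponential Time Hypothesis, no algorithm for the subspaces of $X$ achieves polynomial preprocessing and $O(n^{1-\delta})$ query time, even in polylogarithmic dimension. Here the algorithm receives coordinates, but no oracle for the norm.

In the cell-probe model, where the norm is known for free, we prove an unconditional bound. For $d\ge 300\log n$, in some $d$-dimensional subspace, a structure that makes $t$ probes and reads at most $n^{1/3}$ bits needs $2^{\Omega(\sqrt{d\log n}/t)}$ cells. This is nearly tight for one probe.

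The space $X$ also has $d$-dimensional subspaces at distance $\Omega(\sqrt{d/\log d})$ from Euclidean space. Thus neither nontrivial type nor uniform convexity improves the exponent in John's theorem.

## 1 Introduction

In halfspace range searching we preprocess a set $P$ of $n$ points in $\mathbb R^d$ in order to count those that lie in a query halfspace. The known exact solutions need either storage exponential in $d$ or query time close to $n$. Chazelle, Liu and Magen [7] removed this curse of dimensionality by tolerating errors within distance $\varepsilon$ of the bounding hyperplane. For points in the Euclidean unit ball, their structure has size $dn^{O(\varepsilon^{-2})}$ and answers a query with one table look-up. We ask which property of the Euclidean norm makes this possible.

The problem makes sense in any normed space $Y=(\mathbb R^d,\|\cdot\|)$. The points lie in the unit ball. A query is a halfspace $\langle q,x\rangle\ge\theta$, where $q$ has dual norm $\|q\|_*\le1$. Points with $|\langle q,p\rangle-\theta|\le\varepsilon$ form the *fuzzy boundary* and may be misclassified. This includes every point within distance $\varepsilon$ of the hyperplane. Our lower bounds hold even for *emptiness* queries, which only ask whether the count is zero, with error probability $1/3$ per query.

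Some condition on the norm is needed, since the problem is conditionally hard in $\ell_\infty^d$ [1]. There, however, fuzzy halfspaces shatter arbitrarily large sets as $d$ grows. In a uniformly convex space they shatter only boundedly many points, whatever the dimension [10, 12]. Uniform convexity is therefore the natural candidate. We show that it is not enough.

Let $T_N(Y)$ be the least $T$ such that
$$\mathbb E\Big\|\sum_{i=1}^N\sigma_iy_i\Big\|^2\le T^2\sum_{i=1}^N\|y_i\|^2$$
for all $y_i\in Y$, where the $\sigma_i$ are independent random signs. It equals $1$ in Euclidean space and never exceeds $\sqrt N$. By SETH we mean the hypothesis that for every $\xi>0$ there is a $k$ such that no randomized algorithm solves $k$-SAT on $v$ variables in time $O(2^{(1-\xi)v})$.

Fix $\eta>0$. We construct **one** uniformly convex Banach space $X$ with $T_N(X)=O(N^\eta)$, and a constant $\varepsilon_0>0$, for which the next three theorems hold. Both depend only on $\eta$.

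**Theorem 1** *There are subspaces $X_d\subset X$ of dimension $d=1,2,\dots$, each with a fixed basis, such that SETH implies the following. For all $c\ge1$ and $\delta>0$ there is an $a$ such that no algorithm solves approximate halfspace emptiness in the spaces $X_d$, for $\varepsilon=\varepsilon_0$ and $d\le\log^a n$, with $O(n^c)$ preprocessing time and $O(n^{1-\delta})$ query time. Nor can $n$ queries be answered offline in total time $O(n^{2-\delta})$. The algorithm receives coordinates and has no oracle for the norm.*

The norm of $X_d$ does not depend on the input, and a linear scan answers queries without evaluating it. We do not claim that it can be evaluated efficiently. The next theorem has no such restriction. It is set in the cell-probe model with public coins, where the norm is known and only memory accesses are charged.

**Theorem 2** *(a) For large $n$ and $d\ge300\log n$, the space $X$ has a $d$-dimensional subspace with the following property. Any structure for approximate halfspace emptiness with $\varepsilon=\varepsilon_0$ that uses $S$ cells of $w$ bits and makes $t\le n^{1/3}/w$ probes satisfies*
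$$t\log S=\Omega\big(\sqrt{d\log n}\,\big).$$

*(b) In every $d$-dimensional normed space $Y$, approximate halfspace counting can be done with one probe into*
$$2^{O(T_d(Y)\sqrt{d\log n}/\varepsilon)}\,d\,n^{O(\varepsilon^{-2})}$$
*cells of $O(\log n)$ bits.*

For one probe in $X$, the two exponents differ by a factor of $O(d^\eta)$.

The construction also answers a question in the geometry of normed spaces. By John's theorem, every $d$-dimensional space is within Banach–Mazur distance $\sqrt d$ of $\ell_2^d$. Milman and Wolfson [14] improved this to $o(\sqrt d)$ for subspaces of a space of nontrivial type, and hence of a uniformly convex space. The bound $O(d^{1/p-1/q})$ holds under type $p$ and cotype $q$. Whether nontrivial type always gives an exponent below $1/2$ has, to our knowledge, remained open; see [17, 18]. It does not.

**Theorem 3** *For every large $d$, the space $X$ has a $d$-dimensional subspace at Banach–Mazur distance $\Omega(\sqrt{d/\log d})$ from $\ell_2^d$.*

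All three lower bounds come from one criterion (Theorem 4). If no short combination of the points correlates with many queries, then the points and queries fit into a uniformly convex space and its dual. Hard instances of satisfiability need not have this property. We impose it by multiplying their matrix of inner products, entry by entry, with a random matrix of low rank.

Several lower bounds were known in Euclidean space. Andoni, Indyk and Pătraşcu [3] showed that constant-probe approximate near neighbor search needs storage $n^{\Omega(\varepsilon^{-2})}$. Rubinstein [16] showed under SETH that its query exponent tends to $1$ as $\varepsilon\to0$. In these results the hardness comes from shrinking $\varepsilon$, whereas ours keeps $\varepsilon$ fixed. We use Rubinstein's protocol within the framework of [1]. Our cell-probe argument adapts the asymmetric communication arguments of [3, 15].

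For near neighbor search in general norms, with large approximation factors, see [4]. A recent preprint [20] constructs a superreflexive space whose sphere does not embed uniformly into Hilbert space. That result obstructs embeddings rather than algorithms, and we do not use it. Combining a sequence of norms in a weighted $\ell_2$ sum, as we do, is a classical device from interpolation theory [8].

## 2 A Uniformly Convex Norm for Scattered Queries

We write $|x|$ for the Euclidean norm, and $\log$ is to base 2. We may assume that $1/\eta$ is an integer at least $4$. Put
$$\beta=\eta/4,\qquad \alpha=\eta/2,\qquad r=8/\eta,\qquad\text{so that}\qquad \beta+2/r=\alpha .$$

Let $U$ and $Q$ be finite families of vectors in $\mathbb R^d$. A vector is *$s$-sparse* if it is a linear combination of at most $s$ members of $U$. The pair $(U,Q)$ is *scattered* if:

- **(S1)** $|u|\le1$ and $|\langle q,u\rangle|\le20$ for all $u\in U$ and $q\in Q$;
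- **(S2)** for every $s\ge1$ and every $s$-sparse $z$, at most $20s^2$ members of $Q$ satisfy $|\langle q,z\rangle|>20s^\beta|z|$.

There is no bound on the Euclidean length of the queries.

**Theorem 4** *There are a uniformly convex Banach space $X$ with $T_N(X)=O(N^\eta)$ and a constant $C_0$, both depending only on $\eta$, with the following property. For every scattered pair in $\mathbb R^d$ with algebraic coordinates, $\mathbb R^d$ can be identified with a subspace of $X$ in which $\|u\|\le1$ for all $u\in U$ and $\|q\|_*\le C_0$ for all $q\in Q$.*

We use the following standard facts.

- $T_N$ is nondecreasing in $N$ and satisfies $T_{NM}\le T_NT_M$. For an $\ell_2$ sum of spaces, it is the supremum over the summands.
- The inequalities of Clarkson and Khintchine give $T_2(\ell_r)\le2^{1/2-1/r}$ and $T_N(\ell_r)\le\sqrt r$.
- A space with $T_2<\sqrt2$ is uniformly non-square. By the theorems of James [13] and Enflo [9], it has an equivalent uniformly convex norm.

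We first measure sparse vectors, one level of sparsity at a time, and then combine the levels.

### 2.1 The Sparse Case

For $j\ge0$, let $\mathrm{top}_j(z)$ be the $\ell_r$ norm of the $20\cdot4^j$ largest numbers $|\langle q,z\rangle|$, $q\in Q$ (or of all of them, if there are fewer). Let $L\ge40$ be a constant to be chosen later. For $2^j$-sparse $z$, define
$$F_j(z)=\Big(4^{\alpha j}|z|^2+L^{-2}\,\mathrm{top}_j(z)^2\Big)^{1/2}.$$

Adding sparse vectors moves us to a higher level, where more queries are counted. Condition (S2) lets us charge the additional queries to the Euclidean term.

**Lemma 5** *Let $N=2^k$ and let $z_1,\dots,z_N$ be $2^j$-sparse. Then*
$$\mathbb E\,F_{j+k}\Big(\sum_i\sigma_iz_i\Big)^2\le\lambda_N^2\sum_iF_j(z_i)^2,\qquad\text{where}\quad \lambda_N=\max\{N^\alpha,T_N(\ell_r)\}+\frac{40N}{L}.$$

*Proof.* The vector $z_\sigma=\sum_i\sigma_iz_i$ is $2^{j+k}$-sparse. Put $Z^2=\sum_iF_j(z_i)^2$. Write $(\langle q,z_i\rangle)_{q\in Q}=o_i+g_i$, where $o_i$ keeps the entries of absolute value greater than $20\cdot2^{\beta j}|z_i|$. By (S2) there are at most $20\cdot 4^j$ such entries, so
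$$\|o_i\|_r\le\mathrm{top}_j(z_i),\qquad\|g_i\|_\infty\le20\cdot2^{\beta j}|z_i|.$$
Hence
$$\mathrm{top}_{j+k}(z_\sigma)\le\Big\|\sum_i\sigma_io_i\Big\|_r+(20\cdot4^{j+k})^{1/r}\cdot20\cdot2^{\beta j}\sum_i|z_i|.$$
Since $\beta+2/r=\alpha$ and $r\ge32$, the last term is at most $40N^{2/r}\,2^{\alpha j}\sum_i|z_i|\le40NZ$. Therefore
$$F_{j+k}(z_\sigma)\le\Big(N^{2\alpha}4^{\alpha j}|z_\sigma|^2+L^{-2}\Big\|\sum_i\sigma_io_i\Big\|_r^2\Big)^{1/2}+\frac{40NZ}{L}.$$
We have $\mathbb E|z_\sigma|^2=\sum_i|z_i|^2$ and $\mathbb E\|\sum_i\sigma_io_i\|_r^2\le T_N(\ell_r)^2\sum_i\mathrm{top}_j(z_i)^2$. So the first term has root mean square at most $\max\{N^\alpha,T_N(\ell_r)\}Z$. The triangle inequality in $L_2$ completes the proof. ∎

### 2.2 The General Case

Let $E$ be the span of $U$. For $z\in E$, define the norm
$$\|z\|_j=\inf\Big\{\sum_tF_j(z^t):\ z=\sum_tz^t\text{ is a finite sum of }2^j\text{-sparse vectors}\Big\}.$$
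Lemma 5 extends to arbitrary $z_1,\dots,z_N\in E$:
$$\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|_{j+k}^2\le\lambda_N^2\sum_i\|z_i\|_j^2.\tag{1}$$
To see this, take for each nonzero $z_i$ a representation $\sum_tz_i^t$ of cost $a_i$. Independently for each $i$, let $Z_i$ equal $a_iz_i^t/F_j(z_i^t)$ with probability $F_j(z_i^t)/a_i$. Then $Z_i$ is $2^j$-sparse, $F_j(Z_i)=a_i$, and $\mathbb EZ_i=z_i$. By Jensen's inequality and Lemma 5, the left side of (1) is at most $\lambda_N^2\sum_ia_i^2$.

Now put $\kappa=2^{1/(2r)}$ and define
$$\|z\|=\inf\Big\{\Big(\sum_{j\ge0}\kappa^{2j}\|z^{(j)}\|_j^2\Big)^{1/2}:\ z=\sum_jz^{(j)}\Big\},$$
where the decompositions are finite.

At every level, $|z|\le\|z\|_j$ and $|\langle q,z\rangle|\le L\|z\|_j$. With $W=(1-\kappa^{-2})^{-1/2}$, Cauchy–Schwarz gives $|z|\le W\|z\|$ and $|\langle q,z\rangle|\le LW\|z\|$. Thus $\|\cdot\|$ is a norm, and $\|q\|_*\le LW$. By (S1), each $u\in U$ has $\mathrm{top}_0(u)\le40$, so $\|u\|\le F_0(u)\le\sqrt2$.

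Given decompositions of $z_1,\dots,z_N$, decompose $\sum_i\sigma_iz_i$ by placing $\sum_i\sigma_iz_i^{(j)}$ at level $j+k$. Then (1) gives
$$T_N(E)\le\kappa^k\lambda_N=N^{1/(2r)}\lambda_N\qquad(N=2^k).$$
Fix a power of two $N_0$ with $N_0^\alpha\ge\sqrt r$. As $L\to\infty$, this bound tends to $2^{1/2-1/(2r)}$ for $N=2$, and to $N_0^{9\eta/16}$ for $N=N_0$. We can therefore fix $L$, depending only on $\eta$, so that $T_2(E)\le2^{1/2-1/(4r)}$ and $T_{N_0}(E)\le N_0^\eta$. By submultiplicativity,
$$T_2(E)\le2^{1/2-1/(4r)}\qquad\text{and}\qquad T_N(E)\le(N_0N)^\eta\ \text{ for all }N.\tag{2}$$

Extend the norm to $\mathbb R^d$ by an $\ell_2$ sum with a large multiple of the Euclidean norm on $E^\perp$. This preserves (2) and keeps $\|q\|_*\le LW+1$.

There are countably many scattered pairs with algebraic coordinates. The $\ell_2$ sum of their spaces satisfies (2), so it has an equivalent uniformly convex norm. Let $X$ be this sum with that norm, scaled so that every $u$ lies in the unit ball. All bounds change by constant factors only. This proves Theorem 4. ∎

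We take $C_0$ to be an integer and set $\varepsilon_0=1/(5C_0)$.

### 2.3 Random Queries

Random queries satisfy (S2) with room to spare.

**Lemma 6** *Let $\ell\ge3$, $s\ge1$ and $\gamma>0$. Let $U$ be a fixed family of at most $e^\ell$ vectors. Let $Q$ be a family of at most $e^\ell$ random vectors, any $s$ of which are independent. Suppose that*
$$\mathbb E\exp\langle q,z\rangle\le\exp\big(\gamma^2|z|^2/(2\ell)\big)$$
*for all $q\in Q$ and all $s$-sparse $z$. Then, with probability at least $1-e^{-s\ell}$, for every $s$-sparse $z$ fewer than $s$ members of $Q$ satisfy $|\langle q,z\rangle|>6\gamma|z|$.*

*Proof.* In each subspace spanned by at most $s$ members of $U$, fix a $\frac12$-net of the unit sphere with at most $5^s$ points. Suppose that $q_1,\dots,q_s$ all exceed the bound for some $z$ in such a subspace. Then a signed sum $g=\sum_i\pm q_i$ has a projection on that subspace longer than $6\gamma s$. So $\langle g,y\rangle>3\gamma s$ for some net point $y$.

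For fixed queries, signs and $y$, the exponential moment bound shows that this has probability at most $e^{-4.5s\ell}$. There are at most $e^{2s\ell}10^s\le e^{3s\ell}$ choices. ∎

*Proof of Theorem 3.* Let $\ell=\lceil\ln d\rceil$, and let $H$ be a random $d\times d$ sign matrix. Take for $U$ the standard basis and for $Q$ the rows of $H/\sqrt\ell$. Lemma 6 applies with $\gamma=1$ for every $s$. Also, $\|H\|_{\rm op}=O(\sqrt d)$ with high probability [19]. Fix an $H$ that has this property and for which $(U,Q)$ is scattered.

Let $\Delta$ be the distance from the resulting subspace of $X$ to $\ell_2^d$. Then $H_{ij}/\sqrt\ell=\langle x_i,y_j\rangle$ for Euclidean vectors with $|x_i|\le C_0$ and $|y_j|\le\Delta$. It follows that
$$\frac{d^2}{\sqrt\ell}=\sum_{i,j}H_{ij}\langle x_i,y_j\rangle\le\|H\|_{\rm op}\,d\,C_0\Delta ,$$
so $\Delta=\Omega(\sqrt{d/\log d})$. ∎

## 3 Hardness of Approximate Halfspace Range Searching

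We turn one formula into a scattered pair, and then place the pairs of all formulas in one space. We need two known results.

*Unique sparse formulas.* Suppose that, for some $\xi>0$ and all $k$ and $K$, a randomized algorithm decides in time $O(2^{(1-\xi)v})$ the satisfiability of $k$-CNFs that have $v$ variables, at most $Kv$ clauses, and at most one satisfying assignment. Then SETH fails. This combines the isolation theorem of [6] with the sparsification lemma [11], which creates no new satisfying assignments.

*Rubinstein's protocol* [16]. For $2\le B\le m$, disjointness of two subsets of $[m]$, held by Alice and Bob, has a computationally efficient protocol of the following form. Merlin sends Alice $O(m\log B/B)$ bits, the players toss $O(\log m)$ common coins, and Bob sends Alice $O(B\log B)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever the message.

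Fix $c$ and $\delta$ as in Theorem 1. We may assume $\delta\le1$. For the offline statement, take $c=1$. Put $\zeta=\delta/(8c)$, and choose an integer $h$ such that $\rho=2^{-h}$ satisfies $50\rho^2\le\zeta$. In this section, constants may depend on $\eta,c,\delta,k,K$, and $v$ is large.

### 3.1 A Single Formula

Let $\phi$ be a formula as above. Split an assignment into a part $x$ of $\lceil v/(2c)\rceil$ bits and the remainder $y$. Let $n$ be the number of values of $x$. Give Bob the clauses not satisfied by $x$, and give Alice those not satisfied by $y$. Their sets are disjoint exactly when $(x,y)$ satisfies $\phi$.

Choose a constant $B$ for which Merlin's message has at most $\zeta v$ bits. Fix a message, and run the rest of the protocol $h$ times, accepting if all runs accept. The set $\Omega$ of coin outcomes has size $v^{O(h)}$. The set $\Sigma$ of Bob's messages has constant size.

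Define vectors $p_x,f_y\in\mathbb R^{\Omega\times\Sigma}$ with entries $0$ and $|\Omega|^{-1/2}$. The nonzero entries of $p_x$ mark what Bob sends for each coin outcome. Those of $f_y$ mark what Alice accepts. Then
$$|p_x|=1,\qquad|f_y|\le\Lambda:=\sqrt{|\Sigma|},\qquad M_{yx}:=\langle f_y,p_x\rangle=\Pr[\text{Alice accepts}].$$
In particular, $0\le M_{yx}\le\rho$ unless $(x,y)$ satisfies $\phi$.

We now randomize the entries of $M$. Fix integer constants $s_0\le s_1$ with
$$s_0^\beta\ge\Lambda/\rho,\qquad s_1^\beta\ge5s_0\Lambda/\rho,$$
and put $R=24s_0^2v$. Choose two independent families of labels $a_y,b_x\in\{\pm1\}^R$, each uniform and $s_1$-wise independent. The values of two random polynomials of degree less than $s_1$ over $\mathbb F_{2^R}$ will do, so a *seed* of $O(v)$ bits determines all labels. Set
$$u_x=\frac{p_x\otimes b_x}{\sqrt R},\qquad q_y=\frac{f_y\otimes a_y}{\rho\sqrt v}.$$
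Then $|u_x|=1$ and $|q_y|\le s_1^\beta$, and
$$\langle q_y,u_x\rangle=\frac{M_{yx}}{\rho}\cdot\frac{\langle a_y,b_x\rangle}{\sqrt{Rv}}.$$

**Lemma 7** *Suppose that $(x^*,y^*)$ is the only satisfying assignment and that Merlin's message gives $M_{y^*x^*}=1$. With probability at least $v2^{-\zeta v}$, both of the following hold.*

*(a) $4\le\langle q_{y^*},u_{x^*}\rangle\le5$, and $|\langle q_y,u_x\rangle|\le2$ for all other pairs.*

*(b) For every $s$ and every $s$-sparse $z$, at most $s$ of the $q_y$ satisfy $|\langle q_y,z\rangle|>11s^\beta|z|$.*

*Proof.* A sum of $R$ random signs takes any feasible value $i$ with probability at least $e^{-i^2/R}/(R+1)$. Take a feasible $i$ between $4\rho\sqrt{Rv}$ and $5\rho\sqrt{Rv}$. This shows that the first assertion of (a) has probability at least
$$\frac{e^{-25\rho^2v}}{R+1}\ge\frac{e^{-\zeta v/2}}{R+1}.$$
It suffices to show that all the other assertions fail with total probability $O(e^{-v})$.

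By Hoeffding's inequality, $|\langle a_y,b_x\rangle|>2\sqrt{Rv}$ has probability at most $2e^{-2v}$. A union bound over the $2^v$ pairs gives the rest of (a).

Similarly, except with probability $2\cdot4^ve^{-3v}$, we have $|\langle b_x,b_{x'}\rangle|\le R/(2s_0)$ for all $x\ne x'$. Fix such labels $b_x$. For $z=\sum_xc_xu_x$, put $z_y=\sum_xc_xM_{yx}b_x/\sqrt R$. Then
$$\langle q_y,z\rangle=\frac{\langle a_y,z_y\rangle}{\rho\sqrt v},\qquad\text{so}\qquad\mathbb E\exp\langle q_y,z\rangle\le\exp\frac{|z_y|^2}{2\rho^2v}.$$
We prove (b) in three ranges of $s$, using Lemma 6 with $\ell=v$.

- Let $s\le s_0$. The Gram matrix of any $s$ of the vectors $b_x/\sqrt R$ has its eigenvalues in $[\frac12,\frac32]$. So does that of any $s$ of the $u_x$. Hence, for $y\ne y^*$,
$$|z_y|^2\le\tfrac32\rho^2\sum_xc_x^2\le3\rho^2|z|^2.$$
The lemma applies to these queries with $\gamma=\sqrt3$, and $6\sqrt3<11$. Including $y^*$, there are at most $s$ exceptions.
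- Let $s_0<s\le s_1$. Since $z_y$ is the contraction of the tensor $z$ with $f_y$, we have $|z_y|\le\Lambda|z|$. The lemma applies with $\gamma=\Lambda/\rho\le s^\beta$.
- Let $s>s_1$. Then $|q_y|\le s^\beta$, and there are no exceptions.

These failure probabilities add up to at most $\sum_{s\ge1}e^{-sv}=O(e^{-v})$. ∎

### 3.2 One Norm for All Formulas

Applying Theorem 4 at this point would give a norm that depends on the input. We avoid this by using the fact that each instance has a short description.

The families $\{u_x\}$ and $\{q_y\}$ are determined by $\phi$, the parameters, Merlin's message and the seed. Fix an encoding of these data that allows padding. Call a string $\omega\in\{0,1\}^D$ *good* if it encodes a pair $(U_\omega,Q_\omega)$ such that:

- the dimension is at most $D$, and $|q|\le D$ for all queries;
- $|\langle q,u\rangle|\le5$ for all points and queries;
- the conclusion of Lemma 7(b) holds.

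We pad the vectors with zeros so that they lie in $\mathbb R^D$.

Put $\nu=\frac12D^{-1-1/\beta}$. Small-bias codes [2] give unit vectors $t_\omega\in\{\pm D'^{-1/2}\}^{D'}$, one for each $\omega\in\{0,1\}^D$, such that $|\langle t_\omega,t_{\omega'}\rangle|\le\nu$ whenever $\omega\ne\omega'$. Here $D'=O(D^2/\nu^2)$ can be taken nondecreasing in $D$, and $t_\omega$ is computable in time polynomial in $D$. In dimension $d=DD'$, let
$$\hat U=\{u\otimes t_\omega:\omega\text{ good},\ u\in U_\omega\},\qquad\hat Q=\{q\otimes t_\omega:\omega\text{ good},\ q\in Q_\omega\}.$$

**Lemma 8** *The pair $(\hat U,\hat Q)$ is scattered.*

*Proof.* An inner product between a query and a point has absolute value at most $5$ if their strings agree, and at most $D\nu\le1$ otherwise. This gives (S1).

Condition (S2) is trivial if $s^\beta\ge D$. Otherwise $sD\nu\le\frac12$. Write an $s$-sparse vector as $z=\sum_\omega z_\omega\otimes t_\omega$, where at most $s$ of the $z_\omega$ are nonzero and each is $s$-sparse over $U_\omega$. Then
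$$|z|^2\ge(1-s\nu)\sum_\omega|z_\omega|^2,$$
so $|z_\omega|\le\sqrt2|z|$ for each $\omega$. For $q\in Q_\omega$, it follows that
$$|\langle q\otimes t_\omega,z\rangle|\le|\langle q,z_\omega\rangle|+\sqrt2\,sD\nu|z|\le|\langle q,z_\omega\rangle|+|z|.$$
This exceeds $20s^\beta|z|$ only if $|\langle q,z_\omega\rangle|>11s^\beta|z_\omega|$. That happens for at most $s$ queries in each of at most $s$ strings. ∎

Let $X_d$ be the subspace that Theorem 4 assigns to $(\hat U,\hat Q)$. Since $DD'$ is strictly increasing in $D$, the space $X_d$ depends only on $d$ and $\eta$. In the dimensions not obtained in this way, choose $X_d$ arbitrarily.

### 3.3 The Reduction

The instances of Section 3.1 meet the size requirements with $D=v^{O(h)}$. For large $v$, the constant in this exponent does not depend on $k$ or $K$. Hence $d\le\log^an$ for some $a=a(\eta,c,\delta)$. Suppose that an algorithm as in Theorem 1 exists for this $a$.

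For each message of Merlin, repeat the following trial $\lceil2^{\zeta v}\rceil$ times.

1. Draw a seed and form the string $\omega$.
2. Preprocess the $n$ points $u_x\otimes t_\omega$.
3. For every $y$, ask the query with normal $q_y\otimes t_\omega/C_0$ and threshold $3/C_0$. Take the majority answer of $O(v)$ independent copies of the algorithm.
4. For the first $y$ reported nonempty, if any, test all assignments $(x,y)$ directly.

Abandon a trial if the algorithm exceeds its time bound. Accept only if a satisfying assignment is found.

An unsatisfiable formula is never accepted. If $\phi$ is satisfiable, then with high probability some trial has the right message and a seed as in Lemma 7. Its string is good, so the points and queries form a legal input in $X_d$. By Lemma 7(a), every inner product differs from the threshold by at least $1/C_0=5\varepsilon_0$, and only the pair $(x^*,y^*)$ is above it. With high probability, this trial reports exactly $y^*$ and finds the assignment.

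The inputs can be made rational. The nonzero coordinates of the points share one magnitude, as do those of the queries. Rounding both magnitudes down slightly keeps the input legal and the gap above $\varepsilon_0$.

The total running time is
$$v^{O(1)}\,2^{2\zeta v}\big(2^{v/2}+2^{v-\delta v/(2c)}\big)=v^{O(1)}\,2^{(1-\delta/(4c))v}.$$
The offline case gives the same bound with $c=1$, since there are then at most $n$ queries per trial. The saving in the exponent does not depend on $k$ or $K$, which contradicts SETH. This proves Theorem 1. ∎

## 4 Approximate Range Searching in the Cell-Probe Model

We now let the query algorithm know the norm, and we prove the two parts of Theorem 2.

### 4.1 A Lower Bound on Storage

Let $D=\lfloor\sqrt{d/\lceil\log n\rceil}\rfloor\ge16$ and $m=D\lceil\log n\rceil$. We use $Dm\le d$ coordinates, split into $D$ blocks of length $m$.

Let $U$ consist of the $D2^m$ vectors that have entries $\pm m^{-1/2}$ in one block and vanish elsewhere. Let $Q$ consist of $2^{3m}$ independent random vectors with entries $\pm m^{-1/2}$ in all blocks. The $D$ restrictions of $q$ to single blocks are its *neighbors*. They belong to $U$ and have inner product $1$ with $q$.

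Condition (S1) is clear. Lemma 6, with $\ell=3m$ and $\gamma=\sqrt3$, gives (S2) with high probability. Put $\pi=n^{-D/5}$. The following also holds with high probability:

**(E)** For every $V\subset U$ of density at most $n^{-1/2}$, at most a fraction $2\pi$ of the queries have $D/2$ or more neighbors in $V$.

Indeed, the neighbors of a random query are independent. By Chernoff's bound, at least $D/2$ of them lie in a fixed $V$ with probability at most $(2en^{-1/2})^{D/2}\le\pi$. So (E) fails for $V$ with probability at most $\exp(-\pi2^{3m}/3)$. Since $\pi\ge2^{-m/5}$, we can take a union bound over all $2^{D2^m}$ sets.

Fix a scattered pair satisfying (E), and take its subspace of $X$. We ask queries with normal $q/C_0$ and threshold $3/(4C_0)$, under two input distributions.

- Under $\mu$, the query $q\in Q$ and the points $u_1,\dots,u_n\in U$ are uniform and independent. Except with probability $ne^{-m/8}=o(1)$, all $\langle q,u_i\rangle$ are at most $\frac12$, and the answer must be "empty."
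- Under $\mu'$, we draw from $\mu$ and replace a random $u_i$ by a random neighbor of $q$. The answer must be "nonempty."

Repeat the structure a constant number of times and fix its coins. We obtain a deterministic protocol in which the querier sends $a=O(t\log S)$ bits, the memory sends $b=O(tw)=O(n^{1/3})$ bits, and
$$\mu(\text{“nonempty”})+\mu'(\text{“empty”})\le1/20.\tag{3}$$
Suppose that $a\le\log(1/\pi)-5$.

Each transcript corresponds to a rectangle $\mathcal A\times\mathcal B\subset Q\times U^n$. Call it *large* if $\mu(\mathcal A)\ge2^{-a}/8$ and $\mu(\mathcal B)\ge2^{-b}/8$. A fixed data set meets at most $2^a$ rectangles, and a fixed query meets at most $2^b$. So the rectangles that are not large have total $\mu$-measure at most $\frac14$. By (3), the large rectangles answering "empty" have $\mu$-measure at least $\frac12$.

Consider a large rectangle. Let $g_i$ be the density of $u_i$ conditioned on $\mathcal B$, relative to the uniform distribution, and let $g=\frac1n\sum_ig_i$. Then
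$$\mu'(\mathcal A\times\mathcal B)=\mu(\mathcal A\times\mathcal B)\cdot\mathop{\mathbb E}_{q\in\mathcal A}\ \mathop{\mathbb E}_{u\text{ neighbor of }q}g(u).$$
Subadditivity of entropy and convexity give
$$\mathbb E\,[g\ln g-g+1]\le\frac1n\ln\frac1{\mu(\mathcal B)}\le\frac{b+3}{n}.$$
The integrand is nonnegative, and it exceeds $\frac17$ where $g\le\frac12$. So $V=\{g\le\frac12\}$ has density at most $7(b+3)/n\le n^{-1/2}$.

Since $\mu(\mathcal A)\ge4\pi$, property (E) shows that at least half of the queries in $\mathcal A$ have at least half of their neighbors outside $V$. Hence $\mu'(\mathcal A\times\mathcal B)\ge\mu(\mathcal A\times\mathcal B)/8$. Summing over the large rectangles that answer "empty" gives $\mu'(\text{“empty”})\ge\frac1{16}$, contrary to (3).

Thus $a>\frac D5\log n-5=\Omega(\sqrt{d\log n})$. This proves Theorem 2(a). ∎

### 4.2 A One-Probe Solution

We round the query to a coarse net and leave the remainder to the structure of [7].

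Choose coordinates in which the minimum-volume ellipsoid containing the unit ball of $Y$ is the Euclidean ball. Then $|p|\le1$ for all $p\in P$. John's theorem writes the identity as a positive combination of matrices $x_ix_i^{\mathsf T}$ with $|x_i|=\|x_i\|=1$. By [5], at most $4d$ of these terms can be reweighted so that
$$I\preceq\sum_ic_ix_ix_i^{\mathsf T}\preceq9I.$$
In particular, $\sum_ic_i\le9d$. For a standard Gaussian vector $G$ and independent standard Gaussians $G_i$, it follows that
$$\Gamma:=\mathbb E\|G\|\le\mathbb E\Big\|\sum_iG_i\sqrt{c_i}\,x_i\Big\|\le3\sqrt d\,T_{4d}(Y)\le6\sqrt d\,T_d(Y).$$

The number $\Gamma$ is the Gaussian width of the dual unit ball. By Sudakov's inequality [19], this ball has a Euclidean $\tau$-net of size $2^{O(\Gamma^2/\tau^2)}$. Take $\tau\ge1$. For each net point $q_0$, build the structure of [7], with width $\varepsilon/(2\tau)$, on the points
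$$p'=\tfrac1{\sqrt2}\big(p,\ \langle q_0,p\rangle/\tau\big),\qquad p\in P.$$
These points lie in the Euclidean unit ball.

Given $q$, find a net point with $|q-q_0|\le\tau$, which takes no probes. Put $q'=\sqrt2\,(q-q_0,\tau)$. Then $\langle q',p'\rangle=\langle q,p\rangle$ and $|q'|\le2\tau$. So every point outside the fuzzy boundary is at Euclidean distance more than $\varepsilon/(2\tau)$ from the new hyperplane. With public coins, one look-up in the table for $q_0$ answers the query.

The number of cells is $2^{O(\Gamma^2/\tau^2)}\,d\,n^{O(\tau^2/\varepsilon^2)}$. Choosing $\tau^2=\max\{1,\ \Gamma\varepsilon/\sqrt{\log n}\}$ proves Theorem 2(b). ∎

## References

[1] Abboud, A., Rubinstein, A., Williams, R. *Distributed PCP theorems for hardness of approximation in P*, Proc. IEEE FOCS (2017), 25–36.

[2] Alon, N., Goldreich, O., Håstad, J., Peralta, R. *Simple constructions of almost k-wise independent random variables*, Random Structures Algorithms 3 (1992), 289–304.

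[3] Andoni, A., Indyk, P., Pătraşcu, M. *On the optimality of the dimensionality reduction method*, Proc. IEEE FOCS (2006), 449–458.

[4] Andoni, A., Naor, A., Nikolov, A., Razenshteyn, I., Waingarten, E. *Data-dependent hashing via nonlinear spectral gaps*, Proc. ACM STOC (2018), 787–800.

[5] Batson, J., Spielman, D.A., Srivastava, N. *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012), 1704–1721.

[6] Calabro, C., Impagliazzo, R., Kabanets, V., Paturi, R. *The complexity of Unique k-SAT: an isolation lemma for k-CNFs*, J. Comput. System Sci. 74 (2008), 386–393.

[7] Chazelle, B., Liu, D., Magen, A. *Approximate range searching in higher dimension*, Comput. Geom. 39 (2008), 24–29.

[8] Davis, W.J., Figiel, T., Johnson, W.B., Pełczyński, A. *Factoring weakly compact operators*, J. Funct. Anal. 17 (1974), 311–327.

[9] Enflo, P. *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. 13 (1972), 281–288.

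[10] Gurvits, L. *A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces*, Theoret. Comput. Sci. 261 (2001), 81–90.

[11] Impagliazzo, R., Paturi, R., Zane, F. *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001), 512–530.

[12] Ivanov, G., Jung, A., Naszódi, M. *The VC dimension of partial concept classes via Radon's theorem*, arXiv:2607.10751 (2026).

[13] James, R.C. *Uniformly non-square Banach spaces*, Ann. of Math. 80 (1964), 542–550.

[14] Milman, V.D., Wolfson, H. *Minkowski spaces with extremal distance from the Euclidean space*, Israel J. Math. 29 (1978), 113–131.

[15] Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A. *On data structures and asymmetric communication complexity*, J. Comput. System Sci. 57 (1998), 37–49.

[16] Rubinstein, A. *Hardness of approximate nearest neighbor search*, Proc. ACM STOC (2018), 1260–1268.

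[17] de la Salle, M. *Towards strong Banach property (T) for SL(3,R)*, Israel J. Math. 211 (2016), 105–145.

[18] Tomczak-Jaegermann, N. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*, Longman, 1989.

[19] Vershynin, R. *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] *A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space*, arXiv:2612.22918 (2026).
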